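\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\dunif}{\mathcal{U}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newtheorem{proposition}{Proposition}

\title{A short derivation of the optimal tie-breaker design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tie-breaker design randomizes the treatment of subjects with
intermediate values of an assignment variable $x$. For a two-line
regression, Owen and Varian found its efficiency and the amount of
randomization that best balances efficiency against short term gain.
They also showed that no sliding scale treating half of the subjects
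does better. We give a simpler proof of these results. With treatment
coded as $z=\pm1$, a tie-breaker is an ordinary randomized trial whose
covariate is $w=xz$. The gain is linear in the mean of $w$, the
precision is the variance of $w$, and the mean square of $w$ is the
same for every design. The proof uses one substitution, one integral
and two textbook facts about least squares.
\end{abstract}

\section{Introduction}

A foundation with money for half of its applicants would like to fund
the strongest ones. It would also like to learn what its awards
accomplish. A firm handing out perks to customers is in the same
position. Treating everyone above a cutoff, as in the regression
discontinuity design (RDD) of \citet{tc60}, serves the first aim. A
randomized controlled trial (RCT) serves the second. A tie-breaker
design compromises by randomizing only the middle fraction $\Delta$ of
the subjects.

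In this paper we simplify the analysis of that compromise by
\citet{ov20}. Their main result concerns a uniformly distributed
assignment variable and a model with one regression line per treatment
group. It has three parts. First, the efficiency of the tie-breaker
relative to the RDD is $1+3\Delta^2(2-\Delta^2)$, which increases with
$\Delta$. Second, short term gain plus $\lambda$ times precision is
largest at $\Delta=\sqrt{\max(0,1-\beta_3/\lambda)}$, where
$\beta_3\ge0$ is the interaction coefficient. Third, when half of the
subjects are treated, no sliding scale of treatment probabilities
improves on the tie-breaker with the same gain.

The proofs that we know of start from the information matrix of the
full model. For the first two parts, Owen and Varian compute that
$4\times4$ matrix, permute it to block diagonal form and invert it.
For the third they start again with a general design. They take a
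Schur complement, expand its determinant, symmetrize the design, and
use calculus to see how the resulting rational functions change.
\citet{lo22} solve a much more general allocation problem, and they
too reach the symmetric case through the determinant of a Schur
complement. \citet{mo22} treat vector covariates by block
determinants, and \citet{ko22} treat kernel weighted regressions.

We instead take the product $w=xz$ of the assignment variable and the
treatment sign as the covariate. Although $z$ depends strongly on $x$
in a tie-breaker, it is independent of $w$. The model then separates
into two straight line regressions on $w$. In any other design those
two regressions can only interfere with each other. This one
observation gives both the variance formula and its optimality. The
saving is modest for the first part taken alone, whose original proof
is already short. The larger saving is that the Schur complement, the
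determinant, the symmetrization and the calculus all become unnecessary.

Some ingredients are borrowed. Owen and Varian point out that even and
odd predictors are orthogonal in their design, and that $z^2=1$ makes
their two diagonal blocks equal. Our substitution builds on those
remarks. Regression on a covariate multiplied by a treatment sign is
the modified covariate method of \citet{tagt12}, who use it to
estimate interactions in RCTs. Explaining the inefficiency of the RDD
by collinearity goes back to \citet{g72}; see also \citet{s08}. We
have not seen the tie-breaker identified as an RCT in $w$, or its
optimality deduced in this way.

Section~\ref{sec:setup} gives the model and the two least squares
facts. Section~\ref{sec:eff} makes the substitution and finds the
efficiency. Section~\ref{sec:cost} finds the best $\Delta$, and
Section~\ref{sec:sliding} handles sliding scales.
Propositions~\ref{prop:eff}, \ref{prop:best} and~\ref{prop:sliding}
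in those sections are the three parts above, and we assume none of
Owen and Varian's results in proving them. Section~\ref{sec:other}
applies the argument to Gaussian assignment variables and larger
models, and Section~\ref{sec:discussion} has some closing remarks.

\section{Setup}\label{sec:setup}

Each of $N$ subjects has an assignment variable $x$, a treatment
$z\in\{-1,1\}$ and an outcome
\begin{equation}\label{eq:model}
Y=\beta_0+\beta_1x+\beta_2z+\beta_3xz+\varepsilon.
\end{equation}
The errors are independent with mean zero and a common variance, which
we scale to one. The coefficients are estimated by least squares.

A design is a joint distribution for $(x,z)$, specified through
$p(x)=\Pr(z=1\mid x)$. For $x\sim\dunif[-1,1]$ and $0\le\Delta\le1$,
the tie-breaker has
\begin{equation}\label{eq:tb}
p(x)=\begin{cases}
1, & x\ge\Delta\\
1/2, & |x|<\Delta\\
0, & \text{otherwise.}
\end{cases}
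\end{equation}
The RDD has $\Delta=0$ and the RCT has $\Delta=1$. We call a design
\emph{symmetric} if $(-x,-z)$ has the same distribution as $(x,z)$.
This holds when $x$ is symmetrically distributed and $p(-x)=1-p(x)$
almost surely, so it holds for~\eqref{eq:tb}.

For a regression on a vector $f$ of predictors, $N\var(\hat\beta)$
will mean $V=\e(ff^\tran)^{-1}$. This is exact when $\e$ averages over
the $N$ subjects. When $\e$ refers to their limiting distribution, it
is the large sample variance in which Owen and Varian state their
results. We assume that $\e(x^2)<\infty$ and that the predictors are
linearly independent. In~\eqref{eq:model}, independence holds whenever
$x$ is continuously distributed and both groups have positive
probability, because a line vanishing on a whole group is then zero.

We need two standard facts about least squares.
\begin{enumerate}
\item[(A)] In a straight line regression on $(1,w)$, the intercept and
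slope have
$$
V=\frac1{\var(w)}
\begin{pmatrix}\e(w^2)&-\e(w)\\-\e(w)&1\end{pmatrix}.
$$
\item[(B)] Divide the predictors into two sets. Any linear combination
of one set's estimated coefficients has at least the variance it would
have if that set were fitted alone. If the sets are orthogonal, then
each has the same covariance as when fitted alone, and the two sets of
estimates are uncorrelated.
\end{enumerate}
For completeness, both can be read from the identity
$c^\tran Vc=\max_b\{2b^\tran c-\e((b^\tran f)^2)\}$, which comes from
completing the square. For (A), write
$\e((b_0+b_1w)^2)=(b_0+b_1\e(w))^2+b_1^2\var(w)$ to get the maximum
$c_0^2+(c_1-c_0\e(w))^2/\var(w)$. For (B), fitting one set alone
restricts $b$, and orthogonality splits the maximum into one term per
set.

\section{Efficiency in the signed variable}\label{sec:eff}

Let $w=xz$. Then $x=zw$, and model~\eqref{eq:model} becomes
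\begin{equation}\label{eq:signed}
Y=(\beta_0+\beta_3w)+z(\beta_2+\beta_1w)+\varepsilon.
\end{equation}
Symmetry now says that $(w,-z)$ has the same distribution as $(w,z)$.
In other words, $z$ is a fair coin toss independent of $w$. Every
symmetric design, even the RDD, is an RCT with covariate $w$.

Write $\phi=\e(w)$ and $s^2=\e(x^2)$. Since $w^2=x^2$, we have
$\var(w)=s^2-\phi^2$, and the choice of $p$ affects this only through
$\phi$.

\begin{proposition}\label{prop:key}
Every design satisfies
\begin{equation}\label{eq:bound}
N\var(\hat\beta_j)\ge\frac{s^2}{s^2-\phi^2}\quad(j=0,2),\qquad
N\var(\hat\beta_j)\ge\frac{1}{s^2-\phi^2}\quad(j=1,3).
\end{equation}
A symmetric design attains all four bounds. For such a design, the
pairs $(\hat\beta_0,\hat\beta_3)$ and $(\hat\beta_2,\hat\beta_1)$ are
uncorrelated, and each has the covariance in {\rm(A)}.
\end{proposition}
\begin{proof}
The predictors in~\eqref{eq:signed} form the two sets $(1,w)$ and
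$z(1,w)$. They have the same second moments because $z^2=1$, so either
set fitted alone has the covariance in (A). Then (B)
gives~\eqref{eq:bound}. In a symmetric design $\e(z\mid w)=0$, so the
sets are orthogonal and (B) gives the rest.
\end{proof}

It remains to find $\phi$. In the tie-breaker~\eqref{eq:tb}, $w$
equals $|x|$ outside the randomized window and averages to zero inside
it. Because $|x|\sim\dunif[0,1]$,
\begin{equation}\label{eq:phi}
s^2=\frac13\quad\text{and}\quad
\phi=\int_\Delta^1u\,\mathrm{d}u=\frac{1-\Delta^2}2.
\end{equation}

\begin{proposition}\label{prop:eff}
Let $\eff(\Delta)=1+3\Delta^2(2-\Delta^2)$. Under the
tie-breaker~\eqref{eq:tb}, $N\var(\hat\beta_j)$ equals
$4/\eff(\Delta)$ for $j=0,2$ and $12/\eff(\Delta)$ for $j=1,3$. The
estimated treatment effect at $x=t$ has
$$
N\var\bigl(2(\hat\beta_2+t\hat\beta_3)\bigr)
=\frac{16(1+3t^2)}{\eff(\Delta)}.
$$
The efficiency $\eff(\Delta)$ increases strictly from $1$ at
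$\Delta=0$ to $4$ at $\Delta=1$.
\end{proposition}
\begin{proof}
By~\eqref{eq:phi}, $12\var(w)=4-3(1-\Delta^2)^2=\eff(\Delta)$, which
increases as claimed. Substitute this into Proposition~\ref{prop:key},
where $\hat\beta_2$ and $\hat\beta_3$ are uncorrelated.
\end{proof}

Table~\ref{tab:w} explains the well known factor of four
\citep{jzsb12}. The RDD spreads $w$ uniformly over an interval of
length one and the RCT spreads it over an interval of length two.
Doubling the spread of a predictor quarters the variance of its slope.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Design & Density of $w$ & $\e(w)$ & $\var(w)$\\
\midrule
RDD & $1$ on $[0,1]$ & $1/2$ & $1/12$\\
Tie-breaker & $1/2$ on $(-\Delta,\Delta)$, $1$ on $[\Delta,1]$
 & $(1-\Delta^2)/2$ & $\eff(\Delta)/12$\\
RCT & $1/2$ on $[-1,1]$ & $0$ & $1/3$\\
\bottomrule
\end{tabular}
\caption{\label{tab:w}The signed variable $w=xz$ when
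$x\sim\dunif[-1,1]$. In each row, $z$ is independent of $w$ and
$\e(w^2)=1/3$.}
\end{table}

\section{Cost of randomizing}\label{sec:cost}

Take $x\sim\dunif[-1,1]$ and any design that treats half of the
subjects, so that $\e(x)=\e(z)=0$. Averaging~\eqref{eq:model} gives
the short term gain per subject,
\begin{equation}\label{eq:gain}
g=\e(Y)=\beta_0+\beta_3\phi.
\end{equation}
By~\eqref{eq:phi}, a tie-breaker gives up $\beta_3\Delta^2/2$ per
subject compared to the RDD.

Owen and Varian measure precision by $\pre=1/(N\var(\hat\beta_3))$ and
score a design by $v=g+\lambda\,\pre$. Proposition~\ref{prop:key} says
that
\begin{equation}\label{eq:budget}
\pre+\phi^2\le\frac13,
\end{equation}
with equality for every tie-breaker. The mean square of $w$ is thus a
fixed budget, divided between a mean that earns gain and a variance
that earns precision.

\begin{proposition}\label{prop:best}
Let $\lambda>0$ and $\beta_3\ge0$. Among all designs that treat half
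of the subjects, $v$ is maximized by the tie-breaker with
$$
\Delta_*=\sqrt{\max(0,\,1-\beta_3/\lambda)},
$$
and by no other tie-breaker.
\end{proposition}
\begin{proof}
By~\eqref{eq:gain} and~\eqref{eq:budget},
$$
v\le\beta_0+\frac\lambda3+\frac{\beta_3^2}{4\lambda}
-\lambda\Bigl(\phi-\frac{\beta_3}{2\lambda}\Bigr)^2,
$$
with equality for tie-breakers. Every design has $\phi\le\e|x|=1/2$.
On that range the right side is largest only at
$2\phi=\min(1,\beta_3/\lambda)$. A tie-breaker has $2\phi=1-\Delta^2$,
so it attains this value exactly when $\Delta=\Delta_*$.
\end{proof}

This contains Proposition~1 of \citet{ov20}, which optimizes over
$\Delta$. Allowing all the other designs to compete took no extra work.

\section{Sliding scales}\label{sec:sliding}

A sliding scale lets $p(x)$ take any values in $[0,1]$. It needs no
new calculation, because the gain~\eqref{eq:gain} and the
bounds~\eqref{eq:bound} involve $p$ only through $\phi$.

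\begin{proposition}\label{prop:sliding}
Let $x\sim\dunif[-1,1]$, and let $p$ be any design that treats half of
the subjects and has $\phi\ge0$, as every non-decreasing $p$ does.
The tie-breaker with $\Delta=\sqrt{1-2\phi}$ has the same gain as $p$,
and none of its four coefficient variances is larger. If $p$ is
symmetric, the two designs have the same covariance matrix.
\end{proposition}
\begin{proof}
For non-decreasing $p$ we have $\phi=2\e(x(p(x)-p(0)))\ge0$. Since
$\phi\le1/2$, the stated tie-breaker exists, and by~\eqref{eq:phi} it
has the same $\phi$ as $p$. Now apply~\eqref{eq:gain} and
Proposition~\ref{prop:key}.
\end{proof}

If $\phi<0$, the tie-breaker with $\Delta=\sqrt{1-2|\phi|}$ still
attains the bounds~\eqref{eq:bound} that apply to $p$, and its gain is
at least as large when $\beta_3\ge0$.

Owen and Varian's symmetrization step is now a consequence. Replacing
$p(x)$ by $(p(x)+1-p(-x))/2$ mixes the distributions of $(x,z)$ and
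$(-x,-z)$ equally. That leaves the distribution of $w$ alone and makes
the design symmetric, so by Proposition~\ref{prop:key} no
$\var(\hat\beta_j)$ increases. The same is not true of every linear
combination of the coefficients, as their example $p(x)=|x|$ shows.

\section{Other distributions and models}\label{sec:other}

Proposition~\ref{prop:key} does not require uniformity. Let $x$ have
any continuous symmetric distribution with finite variance, and
randomize on $(-\tau,\tau)$. Then $\phi=\e(|x|1\{|x|\ge\tau\})$ falls
continuously from $\e|x|$ to $0$ as $\tau$ goes from $0$ to $\infty$.
Efficiency therefore never decreases with $\tau$. The arguments of
Sections~\ref{sec:cost} and~\ref{sec:sliding} apply with $1/3$
replaced by $s^2$ and $1/2$ by $\e|x|$, and the best tie-breaker has
$\phi=\min(\e|x|,\beta_3/(2\lambda))$. The efficiency of the RCT
relative to the RDD is $\var(x)/\var(|x|)$.

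For standard Gaussian $x$ we get $\phi=\sqrt{2/\pi}\,e^{-\tau^2/2}$.
The efficiency of the RCT is then $\pi/(\pi-2)$, the value of
\citet{g72}. For $\beta_3>0$, the best window has
$\tau^2=\max\{0,\log(8\lambda^2/(\pi\beta_3^2))\}$.

The substitution also applies to two polynomials of degree $k$,
provided that $\e(x^{2k})<\infty$. For each $j$, the predictors $x^j$
and $zx^j$ are $w^j$ and $zw^j$ in some order. By (B), a symmetric
design gives two uncorrelated polynomial regressions on $w$, each with
covariance matrix inverse to $(\e(w^{i+j}))_{0\le i,j\le k}$. For
$k=2$ this is the repeated $3\times3$ block in Section~5 of
\citet{ov20}. We claim no shortcut for writing out its inverse.

Finally, consider $Y=F^\tran\beta+zF^\tran\gamma+\varepsilon$ for a
general feature vector $F$. Applying (B) to the sets $F$ and $zF$
gives $N\var(c^\tran\hat\gamma)\ge c^\tran\e(FF^\tran)^{-1}c$ for all
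$c$, with equality when $z$ is a fair coin toss independent of $F$.
This is the optimality of the RCT from their Section~8.

\section{Discussion}\label{sec:discussion}

Proposition~\ref{prop:key} is not only asymptotic. Applied to the
empirical distribution of the subjects, its bounds hold for every
realized allocation that identifies the model. Suppose that the
subjects come in mirror image pairs $\pm x$ and that the members of
each pair get opposite treatments, with one coin toss per pair inside
the window. The empirical distribution is then symmetric, and the
covariance formula is exact with the sample values of $s^2$ and $\phi$.

Symmetry was used only to make $(1,w)$ orthogonal to $z(1,w)$. For
that it is enough that $\e(x)=\e(z)=\e(x^2z)=0$. When $x$ is skewed or
the budget does not cover exactly half of the subjects, the
bounds~\eqref{eq:bound} remain valid but need not be attainable. Our
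argument does not find the best design there, and \citet{lo22} show
that it need not be a three level tie-breaker.

\end{document}
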